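\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Sharp Adaptive Test of Conditional Moment Inequalities\\ under Heavy Tails and Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper finds the exact detection boundary, including its constant, for testing conditional moment inequalities against H\"older alternatives of any order $\tau\le2$ in the supremum distance. The disturbances need only a conditional moment of order $q\in(1,2]$, and the number of inequalities may be almost exponential in the sample size. One test attains the boundary without knowing the smoothness, the design density or the actual noise level. Its size is controlled in finite samples with no smoothness assumptions. If the disturbances have a common regular distribution with finite variance, the test attains the constant determined by the Fisher information of that unknown distribution. For $\tau>2$, and for alternatives with more moments than the null requires, the same test attains the optimal rate.
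\end{abstract}

\noindent Keywords: Conditional Moment Inequalities, Exact Separation Constant, Infinite Variance, Adaptation.

\section{Introduction}

Many partially identified models restrict a parameter only through the sign of a conditional expectation. A confidence set is then obtained by inverting a test of conditional moment inequalities (CMI), and its accuracy depends on the smallest violation that the test can detect. The variables in these models are often incomes, profits or bids, whose distributions are far from Gaussian.

Let $m$ be a known $\R^p$-valued function. Fix a parameter value $\theta_0$, and put $Y=m(X,W,\theta_0)$, where $X\in[0,1]^d$. Write $f_j(X)=E[Y_j|X]$ and $\varepsilon_j=Y_j-f_j(X)$. The problem is to test
\begin{equation}
H_0:\quad f_j(X)\le0\ \text{ a.s. for all } j=1,\dots,p
\end{equation}
from $n$ independent observations.

Chetverikov (2012, Theorems 1, 4 and 5) gave a test that has uniformly correct asymptotic size and adapts to the H\"older order $\tau$ of the functions $f_j$. It attains the minimax rate $(\log n/n)^{\tau/(2\tau+d)}$ when $\tau>d$ and the functions are suitably flat at their maxima. The result assumes $4+\delta$ conditional moments, and variances that are Lipschitz and bounded away from zero. Armstrong and Chan (2016) obtain this rate for all $\tau\le2$, with an explicit sufficient constant, under exponential moments. These results do not say what the best constant is, whether one test can attain it in different models, or what happens when the variance is infinite.

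I answer these three questions. Let the disturbances have a bounded conditional moment of order $q\in(1,2]$, and put $\kappa=q/(q-1)$. For H\"older order $\tau\in(0,2]$, H\"older constant $L$, and design density at least $\nu$, the detection boundary is
\begin{equation}\label{eq:rho}
\rho_n^*=\left(\frac{L^{d/\tau}\,\ell_n}{\nu IJ\,n}\right)^{\tau/(\kappa\tau+d)},\qquad
\ell_n=\log p+\frac{d}{\kappa\tau+d}\log n .
\end{equation}
Here $J$ depends only on $(\tau,d,q)$, and $I$ depends only on the class of noise distributions. The test of this paper detects all interior violations of height $(1+\epsilon)\rho_n^*$. No test has nontrivial uniform power at height $(1-\epsilon)\rho_n^*$, even one that knows the model and may assume it under the null as well.

If only a bound $\sigma^2$ on the variance is imposed, then $I=1/(2\sigma^2)$, so two moments suffice for the Gaussian constant. If $q<2$, then $I$ is given by the concave majorant of an explicit function, and the least favorable noise consists of rare large jumps. If the disturbances have a common regular distribution $F$, then $2I$ is the Fisher information of $F$. In the last case the boundary lies strictly below the Gaussian one unless $F$ is normal. The test achieves this gain although it remains valid under arbitrary heteroskedasticity and skewness.

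The test first looks for a violation and then confirms it. Most of the sample is used to assign to every small window a rounded vector of local statistics, which I call its pattern. One window is kept for each pattern that occurs, and the remaining observations are used to test the windows that were kept. The proof shows that only boundedly many patterns occur at the relevant scale. It also shows that, above $\rho_n^*$, every window with the pattern of a true violation contains a violation itself. Validity rests on the second step alone, and the constant is determined by the first.

Other tests of CMI are due to Andrews and Shi (2013), Chernozhukov, Lee and Rosen (2013), Lee, Song and Whang (2013) and Armstrong (2014). Armstrong (2018) compares their rates, and Chernozhukov, Chetverikov and Kato (2019) treat many unconditional inequalities. The closest results on constants concern Gaussian white noise. They are due to Lepski and Tsybakov (2000), D\"umbgen and Spokoiny (2001) and, for $d>1$, Datta and Sen (2021). The sharp tests in these papers use a kernel that depends on $\tau$. They carry over to a one-sided null when this kernel is nonnegative, as it is for $\tau\le1$. Rohde (2008) constructs an exact signed-rank test of $f=0$ under symmetric errors and compares it with a Fisher information bound. K\"ohne and Mies (2025) give rate-optimal multiscale tests for sub-Gaussian noise. With infinite variance, Li, Chen, Wang and Yu (2023) study rates for change point testing. Van Parys and Zwart (2026) study optimal constants for estimating a single mean, where least favorable laws with three atoms also appear.

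Several of the tools are borrowed. Testing a hypothesis selected on another part of the sample goes back at least to Cox (1975). Its combination with Markov's inequality follows Wasserman, Ramdas and Balakrishnan (2020), and the averaging of statistics follows Vovk and Wang (2021). Exponential bounds for transformed observations come from Catoni (2012); see Wang and Ramdas (2023) for $q<2$. Lemma \ref{lem:sharp} extends an inequality of Delyon (2009) from $q=2$ to $q<2$. Theorems \ref{thm:size} and \ref{thm:cube} are direct applications of these tools. The main contribution is Theorems \ref{thm:upper} and \ref{thm:lower}.

Section 2 gives examples and Section 3 defines the test. Section 4 contains the main results. Section 5 treats smoother functions and lighter tails, and Section 6 concludes. The proofs are in the Appendix.

\section{Examples}

\textbf{Bounds on a scalar parameter.} Suppose that $m(X,W,\theta)=\tilde m(X,W)+\theta$. If $\theta_0$ lies outside the identified set, its distance from that set is the essential supremum of $f$. The boundary \eqref{eq:rho} is then the smallest distance at which parameter values can be uniformly excluded from a confidence set.

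\textbf{Interval data.} In the regression model of Manski and Tamer (2002), each threshold for the bracketed regressor yields two inequalities. A fine grid of thresholds makes $p$ large. If the outcome is wealth or firm size, with a Pareto tail of index between one and two, the moment functions have infinite variance.

\textbf{Regression with non-Gaussian errors.} One of the simulation designs of Chetverikov (2012) has errors that are independent of $X$ and follow a scale mixture of two normal laws. The Fisher information of such a mixture exceeds the reciprocal of its variance, so the Gaussian constant can be improved.

\section{The Test}

The researcher chooses a level $\alpha\in(0,1)$, an exponent $q\in(1,2]$, and a bound $\bar\sigma\ge1$ on the conditional $L_q$ norm of the disturbances. Let $Y_{ij}$ be the $j$-th component of the $i$-th response. A \emph{cell of level $a$} is one of the $2^{ad}$ cubes of side $2^{-a}$ that partition $[0,1]^d$.

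\subsection{The Test Statistic and the Critical Value}

A \emph{candidate} is a pair $(j,w)$, where $j\le p$ and $w:[0,1]^d\to[0,1]$ is measurable. It is \emph{correct} if $f_j\ge w$ on $\{w>0\}$. A \emph{rule} $\omega$ uses the first $n_\omega<n$ observations to produce a finite list $\cN_\omega$ of candidates. Put
\[
\phi(y)=\max(-1,\min(y,1)),\qquad \lambda_w(x)=\left(\frac{w(x)}{4(2\bar\sigma)^q}\right)^{\kappa-1}.
\]
Each candidate is evaluated on the observations that its rule did not use:
\[
e_\omega(j,w)=\exp\sum_{i>n_\omega}\Big\{\phi\big(\lambda_w(X_i)Y_{ij}\big)-\tfrac14\lambda_w(X_i)w(X_i)\Big\}.
\]
The rules below have weights $\pi_\omega$ with $\sum_\omega\pi_\omega\le1$. The test statistic is
\begin{equation}
\hat T=\sum_\omega\frac{\pi_\omega}{|\cN_\omega|}\sum_{(j,w)\in\cN_\omega}e_\omega(j,w),
\end{equation}
where an empty list contributes zero. The test rejects if $\hat T\ge1/\alpha$.

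\subsection{Score Functions}

For $v>0$, let
\[
H(v)=v\log v-v+1,\qquad G(v)=\frac{|v-1|^q}{H(v)^{q-1}},
\]
where $G(1)$ is defined by continuity. Let $\gamma_q$ be the value at $v=1$ of the least concave majorant of $G$. Choose a line $\gamma'+\gamma''v$ that lies above $G$ and has $\gamma'+\gamma''=\gamma_q$. With $c_q=(q-1)^{q-1}/q^q$, put
\begin{equation}\label{eq:psi}
A=c_q\gamma',\qquad B=c_q\gamma'',\qquad \psi(y)=\log(1+y+A|y|^q).
\end{equation}
Lemma \ref{lem:sharp} shows that these objects are well defined. For $q=2$ one has $\gamma_2=2$ and $\psi(y)=\log(1+y+y^2/3)$.

Also fix a sequence $\chi_2,\chi_3,\dots$ in $C_c^\infty(\R)$ that is dense in this space for the norm $\|\chi\|_\infty+\|\chi'\|_\infty$.

\subsection{Selecting the Candidates}

There are three families of rules. The indices $a,b,k,l,D$ range over the positive integers.

\textbf{Fixed rules.} Rule $(a,b)$ has $n_\omega=0$ and weight $1/(12a^2b^2)$. It lists $(j,\min(1,2^bn^{-1/\kappa})1_Q)$ for all $j$ and all cells $Q$ of level $a$.

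\textbf{Pattern rules.} Rule $(a,b,k,l)$ has $n_\omega=n-\lceil n/k\rceil$ and weight $1/(48(abkl)^2)$. Put $r=e^{-\sqrt b}$ and $T_k=\{i/k:i\in\mathbb Z,\ |i|\le k^2\}$. Define
\begin{equation}\label{eq:xi}
\xi^*(y)=\phi(r^{\kappa-1}y),\qquad
\xi_t(y)=\begin{cases}\psi(tr^{\kappa-1}y)&\text{if } l=1,\\ tr\chi_l(y)&\text{if } l\ge2.\end{cases}
\end{equation}
For a cell $Q$ of level $a$, let $S_{j,Q}(\xi)$ be $r^{-\kappa}$ times the average of $\xi(Y_{ij})$ over those $i\le n_\omega$ for which $X_i\in Q$. An empty average is zero. A \emph{window} is a cube made of $k^d$ cells. The list is formed as follows.
\begin{enumerate}
\item Call a pair $(j,U)$ of an index and a window \emph{admissible} if $|S_{j,Q}(\xi^*)|\le k$ for all cells $Q\subset U$.
\item For each admissible pair, compute its \emph{pattern}. This is the array of integers $\lfloor kS_{j,Q}(\xi_t)\rfloor$, indexed by $t\in T_k$ and by the position of $Q$ in $U$.
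\item For each pattern that occurs, take the first admissible pair $(j,U)$ that has it, in some fixed order. List $(j,(r/k)1_Q)$ for every cell $Q\subset U$.
\end{enumerate}

\textbf{Polynomial rules.} These are needed only in Section 5. They are indexed by $(D,k)$ and three positive rationals $\delta_1,\delta_2,\delta_3$. Their weights are any positive numbers that do not depend on $n$ and sum to $1/3$. Put $n_\omega=\lfloor n/2\rfloor$, $\lambda=n^{-\delta_2}$ and $r=n^{-\delta_3}$. Divide $[0,1]^d$ into $\lceil n^{\delta_1}\rceil^d$ equal cubes, and divide each cube into $k^d$ equal subcubes.

For each $j$ and each cube, take the first polynomial $\hat f$, in a fixed enumeration of those with rational coefficients and degree at most $D$, such that in every subcube the average of $\lambda^{-1}\phi(\lambda(Y_{ij}-\hat f(X_i)))$ over $i\le n_\omega$ lies in $[-r,r]$. On this cube set $w_j=\min\{1,(\hat f-6r)_+\}$, or $w_j=0$ if there is no such polynomial. The list consists of one pair $(j,w_j)$ that maximizes $\int w_j^\kappa\,dx$.

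\subsection{Remarks on the Choice of Testing Parameters}

Some restriction on the tails is unavoidable (Bahadur and Savage, 1956). However, $\bar\sigma$ does not appear in \eqref{eq:rho}, so a generous bound costs nothing to first order. If no bound is known, one can take $\bar\sigma=\max(1,\log\log n)$. Every class with bounded conditional $q$-th moments is then covered for all large $n$. In particular, $q=2$ with this choice covers the disturbances allowed by Chetverikov (2012).

Omitting rules can only decrease $\hat T$, so it preserves the size. The proof of Theorem \ref{thm:upper} uses only rules with $a,b=O(\log^2n)$ and bounded $k,l$.

\section{The Main Results}

\subsection{Assumptions}

Let $\M(q,\sigma)$ be the set of distributions on $\R$ with mean zero and $q$-th absolute moment at most $\sigma^q$. Both $p$ and $\bar\sigma$ may depend on $n$. All other constants are fixed.

\begin{assumption}\label{a:basic}
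The observations are iid. For each $j$, the conditional law of $\varepsilon_j$ given $X$ belongs to $\M(q,\bar\sigma)$ almost surely.
\end{assumption}

Let $\G_0$ be the set of all null distributions that satisfy Assumption \ref{a:basic}. The dependence among the components of $\varepsilon$ is unrestricted throughout. The remaining assumptions are used only for power.

\begin{assumption}\label{a:design}
For some $\nu\in(0,1]$, the law of $X$ is at least $\nu$ times Lebesgue measure on $[0,1]^d$.
\end{assumption}

Let $[\tau]$ be the largest integer strictly below $\tau$. Let $\F(\tau,L)$ be the set of $f:\R^d\to\R$ such that $\|\nabla^{[\tau]}f(x)-\nabla^{[\tau]}f(y)\|\le L\|x-y\|^{\tau-[\tau]}$ for all $x,y$. All norms are Euclidean. Put $\zeta=\min(\tau,2)$.

\begin{assumption}\label{a:smooth}
Each $f_j$ belongs to $\F(\tau,L)$. If $\tau>2$, then also $\|\nabla^2f_j\|\le L$.
\end{assumption}

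Call a distribution $F$ \emph{regular} if it has a positive, absolutely continuous density $F'$ with finite Fisher information $\mathcal I(F)$, and if $Z_\mu=\log(F'(\varepsilon)/F'(\varepsilon+\mu))$, with $\varepsilon\sim F$, satisfies
\[
EZ_\mu=(\mathcal I(F)/2+o(1))\mu^2,\qquad EZ_\mu^2=O(\mu^2)\qquad\text{as }\mu\to0 .
\]
By Taylor's formula, this holds when $(\log F')''$ is bounded and continuous and the variance is finite. Normal, logistic and finite-variance Student laws, and finite normal scale mixtures, are therefore regular. So is the Laplace law, by direct calculation.

\begin{assumption}\label{a:noise}
For each $j$, the conditional law of $\varepsilon_j$ given $X$ belongs to a class $\cE$ almost surely. For some $\sigma\in(0,\bar\sigma]$, either
(i) $\cE=\M(q,\sigma)$, or
(ii) $q=2$ and $\cE=\{F\}$ for a regular $F\in\M(2,\sigma)$.
\end{assumption}

\begin{assumption}\label{a:growth}
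$\bar\sigma^\kappa\log\log n=o(\log n)$ and $\bar\sigma^\kappa\log p=o(n)$.
\end{assumption}

Fix $\vartheta\in(0,1/4)$. Let $\G(\rho)$ be the set of distributions that satisfy Assumptions \ref{a:basic}--\ref{a:noise} and have $f_j(x)\ge\rho$ for some $j$ and some $x\in[\vartheta,1-\vartheta]^d$. The constants in \eqref{eq:rho} are
\begin{equation}\label{eq:I}
I=\gamma_q^{1-\kappa}\sigma^{-\kappa}\ \text{ in case (i)},\qquad I=\mathcal I(F)/2\ \text{ in case (ii)},
\end{equation}
and
\begin{equation}\label{eq:J}
J=\inf\Big\{\int_{\R^d}|u-g|^\kappa:\ u,g\in\F(\tau,1),\ u(0)\ge1,\ g\le0\Big\}.
\end{equation}
Lemma \ref{lem:J} shows that $0<J<\infty$. For $\tau\le1$ it gives $J=\int(1-\|z\|^\tau)_+^\kappa\,dz$.

\subsection{Size Properties of the Test}

\begin{thm}\label{thm:size}
For all $n$ and $p$, $\ \sup_{P\in\G_0}P\{\hat T\ge1/\alpha\}\le\alpha$.
\end{thm}

\subsection{Consistency Against Fixed and One-Directional Alternatives}

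\begin{thm}\label{thm:cube}
Let Assumption \ref{a:basic} hold. Suppose that $f_j\ge\mu$ on a cell $Q$ of level $a$, where $\mu\in(0,1]$. Then
\[
P\{\hat T<1/\alpha\}\le\frac{12a^2p2^{ad}}{\alpha}\,\log_2^2(2+\mu n^{1/\kappa})\,
\exp\Big\{-nP\{X\in Q\}\Big(\frac{\mu}{16\bar\sigma}\Big)^\kappa\Big\}.
\]
\end{thm}

Let $p$, $\bar\sigma$ and the design be fixed. Let $f$ be continuous, with a component that is positive somewhere on the support of $X$. Theorem \ref{thm:cube} gives consistency against $f$, and against $a_nf$ whenever $a_nn^{1/\kappa}\to\infty$. For $q=2$ this removes the factor $\sqrt{\log n}$ from Theorem 3 of Chetverikov (2012).

The theorem also covers flat alternatives. Suppose that Assumption \ref{a:design} holds and that $f_j\ge\rho/2$ on a cube in $[0,1]^d$ with side of order $\rho^{1/s}$. Then the test is consistent once $\rho$ exceeds a large multiple of $(\log n/n)^{s/(\kappa s+d)}$. This holds for every $s>0$.

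\subsection{Uniform Consistency Against H\"older Smoothness Classes}

The statistic $\hat T$ does not depend on $\tau$, $L$, $\nu$, $\sigma$ or $F$, nor on which case of Assumption \ref{a:noise} holds.

\begin{thm}\label{thm:upper}
Let $\tau\in(0,2]$, and let Assumption \ref{a:growth} hold. Then for every $\epsilon>0$,
\[
\inf_{P\in\G((1+\epsilon)\rho_n^*)}P\{\hat T\ge\log n\}\to1 .
\]
In particular, the test is uniformly consistent against $\G((1+\epsilon)\rho_n^*)$ at every fixed level $\alpha$.
\end{thm}

\begin{rem}
The test may be conservative, whereas that of Chetverikov (2012) is asymptotically exact at $f=0$. The two can be combined in the manner of Fan, Liao and Yao (2015): reject if the earlier test rejects or if $\hat T\ge\log n$. By Theorem \ref{thm:size}, this adds at most $1/\log n$ to the size. The combined test is at least as powerful as the earlier one at every alternative, and it attains $\rho_n^*$.
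\end{rem}

\subsection{Lower Bound on the Separation Constant}

\begin{thm}\label{thm:lower}
Let $\tau\in(0,2]$, $\log p=o(n)$ and $\epsilon\in(0,1)$. There are distributions $P_{0,n}\in\G_0$ that satisfy Assumptions \ref{a:design}--\ref{a:noise} and are such that, for every sequence of tests $\varphi_n$,
\[
\inf_{P\in\G((1-\epsilon)\rho_n^*)}E_P[\varphi_n]\le E_{P_{0,n}}[\varphi_n]+o(1).
\]
\end{thm}

The null distributions $P_{0,n}$ lie in the same model as the alternatives. Hence neither adaptation nor validity on all of $\G_0$ has a first-order cost.

\begin{rem}
For Laplace errors, and for Student errors with three degrees of freedom, the Fisher information is twice the reciprocal of the variance. Asymptotically, the test then needs half as many observations as the best test needs under Gaussian errors of the same variance.
\end{rem}

\section{Models with Smoother Functions or Lighter Tails}

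At the boundary \eqref{eq:rho}, finding the violation is harder than confirming it. The order is reversed if $\tau>2$, or if $q<2$ and the alternative has more moments than the null requires. For $q_1\in[q,2]$, let $\G^{q_1}(\rho)$ be defined like $\G(\rho)$, with $\cE=\M(q_1,\sigma)$.

\begin{thm}\label{thm:rate}
Let $\bar\sigma>\sigma$ be fixed, and let $\log p\le n^{o(1)}$. Suppose that $\tau>2$ or $q_1>q$. Put $\rho_n^\circ=n^{-\zeta/(\kappa\zeta+d)}$.

(i) If $\rho_n/\rho_n^\circ\to\infty$, then $\inf_{P\in\G^{q_1}(\rho_n)}P\{\hat T\ge1/\alpha\}\to1$.

(ii) If $\rho_n/\rho_n^\circ\to0$, then $\inf_{P\in\G^{q_1}(\rho_n)}E_P[\varphi_n]\le\sup_{P\in\G_0}E_P[\varphi_n]+o(1)$ for every sequence of tests $\varphi_n$.
\end{thm}

Together with Theorems \ref{thm:upper} and \ref{thm:lower}, this shows that the test is rate optimal, among tests valid on $\G_0$, for every $\tau>0$, $d\ge1$ and $1<q\le q_1\le2$. Part (ii) also shows that $q$ must be chosen by the researcher. Validity under $q<2$ moments slows the rate even when the actual noise is Gaussian.

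\section{Conclusions}

For H\"older order at most two, one test attains the exact detection boundary for CMI under a moment condition of any given order $q\in(1,2]$. It adapts to the smoothness, the design density and the noise level and, for regular homogeneous noise, to the noise distribution. In the cases of Section 5, I have determined the rate but not the limiting minimax power. The optimality statements are first-order asymptotic results for interior violations. The weights in $\hat T$ were chosen for simple proofs, and I have not studied its finite-sample power by simulation.

\appendix
\section{Appendix}

Section A.1 proves two exponential inequalities. Section A.2 shows that $I$ is the right information constant. Section A.3 deals with H\"older classes and $J$, and Section A.4 with the confirmation step. Section A.5 proves the theorems. The letters $c$ and $C$ denote positive constants that do not depend on $n$, and ``wpa1'' means with probability approaching one. I often use $(\kappa-1)(q-1)=1$ and $q(\kappa-1)=\kappa$.

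\subsection{Exponential Inequalities}

\begin{lem}\label{lem:clip}
Let $q\in(1,2]$, $\lambda\ge0$ and $|t|\le\sigma$. Let $Z=\mu+\varepsilon$, where the law of $\varepsilon$ is in $\M(q,\sigma)$. Then
\begin{align*}
\log Ee^{\phi(\lambda Z)}&\le\lambda t+(2\sigma\lambda)^q&&\text{if }\mu\le t,\\
\log Ee^{-\phi(\lambda Z)}&\le-\lambda t+(2\sigma\lambda)^q&&\text{if }\mu\ge t .
\end{align*}
\end{lem}

\begin{proof}
We have $e^{\phi(y)}\le1+y+|y|^q$. For $|y|\le1$ this follows from $e^y\le1+y+y^2$. For $y>1$ the right side exceeds $3$, and for $y<-1$ it exceeds $1$. Since $\phi$ is nondecreasing, the first claim reduces to the case $\mu=t$, in which $E|Z|^q\le(2\sigma)^q$. The second claim follows because $\phi$ is odd.
\end{proof}

\begin{lem}\label{lem:sharp}
We have $0<\gamma_q<\infty$, $\gamma_2=2$ and $A,B>0$. For all $y\in\R$,
\begin{equation}\label{eq:delyon}
\exp(y-B|y|^q)\le1+y+A|y|^q .
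\end{equation}
Moreover, $\psi(y)^2\le C|y|^q$ and $e^{-\psi(y)}\le1-y+C|y|^q$.
\end{lem}

\begin{proof}
The inequality $3(v-1)^2\le(2v+4)H(v)$ is due to Kemperman (1969). It holds because the difference of the two sides vanishes at $v=1$ together with its first derivative, and has second derivative $4H(v)/v\ge0$. It gives
\[
G(v)\le|v-1|^{2-q}\big(2(v+2)/3\big)^{q-1}\le v+2 .
\]
So the concave majorant is finite and has a supporting line at $1$. Since $G(0+)=1$ and $G$ is unbounded, $\gamma'\ge1$ and $\gamma''>0$. For $q=2$ we have $G(1)=2$ and $G(v)\le(4+2v)/3$, so $\gamma_2=2$.

Direct maximization shows that, for $\gamma>0$ and $x\in\R$,
\begin{equation}\label{eq:young}
\sup_y\{xy-c_q\gamma|y|^q\}=\gamma^{1-\kappa}|x|^\kappa .
\end{equation}
Take $x=v-1$ and $\gamma=\gamma'+\gamma''v\ge G(v)$. The right side is then at most $H(v)$. Hence, for all $y$ and all $v>0$,
\[
(v-1)y\le(A+Bv)|y|^q+v\log v-v+1 .
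\]
Substituting $v=\exp(y-B|y|^q)$ gives \eqref{eq:delyon}.

Thus $\psi$ is well defined and continuous. It is $O(|y|)$ at zero and grows logarithmically, so $\psi^2\le C|y|^q$. Near zero, the last claim follows from $e^{-\psi(y)}\le\exp(-y+B|y|^q)$. Away from zero, it holds because $e^{-\psi}$ is bounded and $q>1$.
\end{proof}

\subsection{Scores and Least Favorable Distributions}

In this section $\cE$ is as in Assumption \ref{a:noise}.

\begin{lem}\label{lem:score}
Let $0<I'<I$. There are $l\ge1$, $\beta\ne0$, $\Lambda_0,\Lambda_1\ge0$ and numbers $z_t=z_t(r)$ with the following properties. First, with $\Lambda=\Lambda_0+\Lambda_1$,
\begin{equation}\label{eq:legendre}
\sup_{t\in\R}\{\beta tv-\Lambda|t|^q\}\ge I'|v|^\kappa\quad\text{for all }v\in\R.
\end{equation}
Second, fix $t$ and $K$, and let $Z=\xi_t(rv+\varepsilon)-z_t$. As $r\to0$, uniformly over $|v|\le K$ and over laws of $\varepsilon$ in $\cE$,
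\begin{align}
\log Ee^Z&\le r^\kappa\big(\beta tv+\Lambda_0|t|^q+o(1)\big),\label{eq:s1}\\
EZ&\ge r^\kappa\big(\beta tv-\Lambda_1|t|^q-o(1)\big),\label{eq:s2}\\
EZ^2&\le Cr^\kappa,\qquad \log Ee^{-Z}\le Cr^\kappa.\label{eq:s3}
\end{align}
\end{lem}

\begin{proof}
In case (i), take $l=1$, $\beta=1$, $z_t=0$, $\Lambda_0=A\sigma^q$ and $\Lambda_1=B\sigma^q$. The variable $y=tr^{\kappa-1}(rv+\varepsilon)$ has $Ey=tvr^\kappa$ and $E|y|^q\le|t|^qr^\kappa(\sigma+rK)^q$. Lemma \ref{lem:sharp} now gives \eqref{eq:s1}--\eqref{eq:s3}. Since $\Lambda=c_q\gamma_q\sigma^q$, \eqref{eq:legendre} follows from \eqref{eq:young}.

In case (ii), $\kappa=2$. For $\chi\in C_c^\infty$, integration by parts gives $E\chi'(\varepsilon)=E[\chi(\varepsilon)s_F(\varepsilon)]$, where $s_F=-(\log F')'$. The sequence $(\chi_l)$ is dense in $L_2(F)$, and $Es_F^2=2I$. Approximating $s_F$, we find $\chi=\chi_l$ such that $\beta=E\chi'(\varepsilon)\ne0$ and $\beta^2\ge2I'E\chi^2$. Take $z_t=trE\chi$, $\Lambda_0=E\chi^2/2$ and $\Lambda_1=0$. Then \eqref{eq:legendre} holds. By Taylor's formula,
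\[
|Z|\le Cr,\qquad EZ=r^2(\beta tv+o(1)),\qquad EZ^2\le r^2(t^2E\chi^2+o(1)).
\]
The remaining claims follow from $Ee^{\pm Z}=1\pm EZ+EZ^2/2+O(r^3)$.
\end{proof}

\begin{lem}\label{lem:pair}
Let $I''>I$. For all sufficiently small $|\mu|$ there are laws $R_0^\mu$ and $R_1^\mu$, measurable in $\mu$, with means $0$ and $\mu$, whose centered versions belong to $\cE$ and which satisfy
\[
\int\log\frac{dR_1^\mu}{dR_0^\mu}\,dR_1^\mu\le I''|\mu|^\kappa,\qquad
\int\Big(\log\frac{dR_1^\mu}{dR_0^\mu}\Big)^2dR_1^\mu\le C|\mu|^\kappa .
\]
\end{lem}

\begin{proof}
In case (ii), use $F$ and its shift by $\mu$. In case (i) with $q=2$, use $N(0,\sigma^2)$ and $N(\mu,\sigma^2)$.

Now let $q<2$, and take $s\in(0,\sigma)$. By the definition of the concave majorant, there are finitely many distinct $v_i>0$ and weights $w_i>0$ with $\sum w_i=\sum w_iv_i=1$ such that $\gamma=\sum w_iG(v_i)$ is as close to $\gamma_q$ as we wish. We may assume that $v_i\ne1$, because $G(1)=0$ and an atom at $1$ can be split equally between $1/2$ and $3/2$. Make these choices so that $\gamma^{1-\kappa}s^{-\kappa}<I''$.

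For $\mu=0$, let both laws be the point mass at zero. For $\mu\ne0$, put
\[
M=\Big(\frac{\gamma s^q}{|\mu|}\Big)^{\kappa-1},\qquad
y_i=\operatorname{sign}(\mu)\,M\,\frac{H(v_i)}{v_i-1},\qquad m_i=\frac{w_is^q}{|y_i|^q}=O(|\mu|^\kappa).
\]
The $y_i$ are distinct and nonzero, since $H$ is strictly convex with minimum $H(1)=0$. Let $R_0$ put mass $m_i$ at $y_i$, and let $R_1$ put mass $v_im_i$ there. Both put their remaining mass at zero.

Both laws have $q$-th absolute moment $s^q$ and mean $O(|\mu|)$. Their centered versions therefore lie in $\M(q,\sigma)$ for small $|\mu|$. Furthermore,
\[
\sum_im_iH(v_i)=\gamma s^qM^{-q}=|\mu|/M=\gamma^{1-\kappa}s^{-\kappa}|\mu|^\kappa .
\]
So the difference of the means is $\sum(v_i-1)m_iy_i=\operatorname{sign}(\mu)M\sum m_iH(v_i)=\mu$.

The Kullback--Leibler divergence equals $\int H(dR_1/dR_0)\,dR_0$. At zero the likelihood ratio is $1+O(|\mu|^\kappa)$, so this atom contributes $O(|\mu|^{2\kappa})$. At $y_i$ the ratio is the constant $v_i$. Both bounds follow. Finally, shift both laws by minus the mean of $R_0$.
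\end{proof}

\subsection{Results on H\"older Classes}

\begin{lem}\label{lem:holder}
(a) Let $f$ be as in Assumption \ref{a:smooth}. For all $x$ and $t>0$, we have $f\ge f(x)-Lt^\zeta$ on a half of the ball with center $x$ and radius $t$.

(b) Let $\tau\le2$. Every sequence in $\F(\tau,1)$ has a subsequence that either converges locally uniformly to a member of $\F(\tau,1)$, or tends uniformly to $+\infty$ or to $-\infty$ on some ball in $[-1,1]^d$. The first case occurs if the Taylor polynomials at zero are bounded.

(c) For each $D$ there is $k_0$ with the following property. Divide a cube into $k^d$ equal subcubes, where $k\ge k_0$. If a polynomial of degree at most $D$ has absolute value at most $1$ at some point of each subcube, then it has absolute value at most $2$ on the cube.
\end{lem}

\begin{proof}
(a) For $\tau\le1$ this is immediate. For $\tau>1$, use Taylor's formula on the half-ball where $\nabla f(x)\cdot(y-x)\ge0$.

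(b) Each function differs from its Taylor polynomial of degree $[\tau]$ at zero by at most $\|z\|^\tau$. If these polynomials are bounded, apply the Arzel\`a--Ascoli theorem to the functions and, when $\tau>1$, to their gradients. Otherwise, pass to a subsequence along which their norms diverge and the normalized polynomials converge. Choose a ball on which the limit is bounded away from zero.

(c) By scaling, consider the unit cube. Equivalence of norms gives $\sup\|\nabla P\|\le C\sup|P|$ for polynomials $P$ of degree at most $D$. Hence $\sup|P|\le1+Ck^{-1}\sup|P|$.
\end{proof}

\begin{lem}\label{lem:J}
Let $\tau\le2$. Then $0<J<\infty$, and the infimum in \eqref{eq:J} is unchanged if $u$ and $g$ must have compact support. If $\tau\le1$, then $J=\int(1-\|z\|^\tau)_+^\kappa\,dz$.
\end{lem}

\begin{proof}
Positivity follows from Lemma \ref{lem:holder}(a). For finiteness, take $g=0$ and a dilated smooth bump. If $\tau\le1$, every feasible pair has $u-g\ge1-\|z\|^\tau$, and the pair $u=(1-\|z\|^\tau)_+$, $g=0$ is feasible.

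Now let $\tau>1$, and write $\langle z\rangle=(1+\|z\|^2)^{1/2}$. Take a smooth $\eta_0:\R\to[0,1]$ with $\eta_0(0)=1$ and $\eta_0=0$ on $[1,\infty)$. For $T\ge1$, put $\eta(z)=\eta_0(T^{-1}\log\langle z\rangle)$. Then $\eta$ has compact support, and $\|\nabla^i\eta(z)\|\le CT^{-1}\langle z\rangle^{-i}$ for $i=1,2$. I claim that $\eta g\in\F(\tau,1+C/T)$ for every $g\in\F(\tau,1)$, where $C$ depends on $g$ but not on $T$.

We have $|g|\le C\langle z\rangle^\tau$ and $\|\nabla g\|\le C\langle z\rangle^{\tau-1}$. Let $\|x\|\le\|y\|$ and $\Delta=\|x-y\|$. Since
\[
|\eta(y)-\eta(x)|\le CT^{-1}\log(1+\Delta/\langle x\rangle)\le CT^{-1}(\Delta/\langle x\rangle)^{\tau-1},
\]
we get
\[
\|\eta(y)\nabla g(y)-\eta(x)\nabla g(x)\|\le\Delta^{\tau-1}+|\eta(y)-\eta(x)|\,\|\nabla g(x)\|\le(1+C/T)\Delta^{\tau-1}.
\]
The other part of $\nabla(\eta g)$ is $V=g\nabla\eta$. It satisfies $\|V\|\le CT^{-1}\langle z\rangle^{\tau-1}$ and $\|\nabla V\|\le CT^{-1}\langle z\rangle^{\tau-2}$. If $\Delta\le\langle x\rangle/2$, the second bound gives $\|V(y)-V(x)\|\le CT^{-1}\Delta^{\tau-1}$. Otherwise $\langle x\rangle\le\langle y\rangle\le3\Delta$, and the first bound gives the same inequality. This proves the claim.

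Given a feasible pair $(u,g)$, dilate $(\eta u,\eta g)$ by the factor $(1+C/T)^{1/\tau}$. The new pair is feasible and has compact support. Its integral is at most $(1+C/T)^{d/\tau}\int|u-g|^\kappa$. Let $T\to\infty$.
\end{proof}

\begin{lem}\label{lem:sep}
Let $\tau\le2$ and $0<J'<J$. Let $u\in\F(\tau,1)$ satisfy $u(0)\ge1$, and let $\beta,\Lambda,I'$ be as in Lemma \ref{lem:score}. There is $R\ge1$ such that the following holds for all large $k$. Let $V$ be a cube with $[-R,R]^d\subset V\subset[-8R,8R]^d$, divided into $k^d$ equal subcubes $Q$. Let $g\in\F(\tau,1)$ satisfy $\inf_Qg<1/k$ for every $Q$. Then
\[
\sum_Q|Q|\,D_Q\ge I'J',\qquad\text{where}\quad
D_Q=\max_{t\in T_k}\Big\{\inf_Q\beta tu-\sup_Q\beta tg-\Lambda|t|^q\Big\}.
\]
\end{lem}

\begin{proof}
First, there is an integer $R\ge1$ such that
\begin{equation}\label{eq:R}
\int_{[-R,R]^d}|u-g|^\kappa>J'\quad\text{for all }g\in\F(\tau,1)\text{ with }g\le0\text{ on }[-R,R]^d .
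\end{equation}
If not, choose a counterexample $g_R$ for each $R$ and apply Lemma \ref{lem:holder}(b). The bound on the integrals rules out divergence. So a subsequence converges to some $g\in\F(\tau,1)$ with $g\le0$ on $\R^d$. Fatou's lemma gives $\int|u-g|^\kappa\le J'<J$, a contradiction.

Fix this $R$. Suppose that the conclusion fails for cubes $V_k$ and functions $g_k$ along a sequence $k\to\infty$. Note that $D_Q\ge0$, because $0\in T_k$. Apply Lemma \ref{lem:holder}(b) to $(g_k)$.

If $g_k$ diverges on a ball, one of the choices $t=\pm1$ shows that $D_Q\to\infty$ uniformly over the subcubes inside that ball. This is a contradiction.

Otherwise $g_k\to g$ locally uniformly. The subcubes shrink, so $g\le0$ on $[-R,R]^d$. Let $Q_k(z)$ be the subcube that contains $z\in[-R,R]^d$. Every real $t$ is a limit of points of $T_k$, so \eqref{eq:legendre} gives $\liminf_kD_{Q_k(z)}\ge I'|u(z)-g(z)|^\kappa$. By Fatou's lemma and \eqref{eq:R}, $\liminf_k\sum_Q|Q|D_Q>I'J'$. This is again a contradiction.
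\end{proof}

\subsection{Preliminary Result on the Confirmation Step}

\begin{lem}\label{lem:confirm}
Let Assumption \ref{a:basic} hold. Fix a rule $\omega$, and condition on the first $n_\omega$ observations.

(a) Under $H_0$, $E[e_\omega(j,w)]\le1$ for every candidate.

(b) If $\cN_\omega$ contains a correct candidate $(j,w)$, then
\[
P\{\hat T<1/\alpha\}\le\frac{|\cN_\omega|}{\alpha\pi_\omega}\exp\Big\{-(n-n_\omega)E\Big[\Big(\frac{w(X)}{8\bar\sigma}\Big)^\kappa\Big]\Big\}.
\]
\end{lem}

\begin{proof}
By the definition of $\lambda_w$,
\[
(2\bar\sigma\lambda_w)^q=\lambda_ww/4=(w/8\bar\sigma)^\kappa=:z\le1/2 .
\]
Part (a) follows from Lemma \ref{lem:clip} with $t=0$ and independence. For (b), apply the second inequality of that lemma with $t=w(X_i)$. Given $X_i$, the $i$-th factor of $1/e_\omega(j,w)$ has expectation at most $e^{-2z(X_i)}\le1-z(X_i)$. Thus $E[1/e_\omega(j,w)]\le\exp\{-(n-n_\omega)Ez(X)\}$. Since $\hat T\ge\pi_\omega e_\omega(j,w)/|\cN_\omega|$, Markov's inequality gives the claim.
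\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Lemma \ref{lem:confirm}(a) gives $E\hat T\le\sum_\omega\pi_\omega\le1$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
If $\mu n^{1/\kappa}<2$, the bound exceeds one. Otherwise, let $b=\lfloor\log_2(\mu n^{1/\kappa})\rfloor$. The fixed rule $(a,b)$ lists $p2^{ad}$ candidates. One of them is correct and has $w\ge(\mu/2)1_Q$. Apply Lemma \ref{lem:confirm}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\alpha=1/\log n$. Since $\epsilon$ is arbitrary, it suffices to take any sequence $P_n\in\G((1+2\epsilon)\rho_n^*)$ and to show that every subsequence has a further subsequence along which the test rejects wpa1. Let $f=f_{j_n}$ and $x_n\in[\vartheta,1-\vartheta]^d$ satisfy $f(x_n)\ge(1+2\epsilon)\rho_n^*$. Define $h$ by $Lh^\tau=(1+\epsilon)\rho_n^*$. Then $h\to0$, and \eqref{eq:rho} gives
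\begin{equation}\label{eq:h}
\log(ph^{-d})=(1+o(1))\ell_n,\qquad n\nu IJ(Lh^\tau)^\kappa h^d\ge(1+\epsilon)\ell_n .
\end{equation}

\emph{Step 1: rescaling.} Let $y_n$ maximize $f$ on the closed ball with center $x_n$ and radius $h$, and put $\mu_n=f(y_n)$. Suppose that $\mu_n\ge c$ along a subsequence. By Lemma \ref{lem:holder}(a), $f\ge c/2$ on a cell of some fixed level. Theorem \ref{thm:cube} bounds the acceptance probability by $Cp(\log n)^3\exp(-cn/\bar\sigma^\kappa)$, which tends to zero by Assumption \ref{a:growth}.

So assume that $\mu_n\to0$. Let $r$ be the largest number of the form $e^{-\sqrt b}$ with $r\le\mu_n$. Then $r/\mu_n\to1$. Hence $r\ge Lh^\tau$ for large $n$, and $b=O(\log^2n)$. Put
\[
u_n(z)=f(y_n+hz)/r .
\]
Then $u_n\in\F(\tau,1)$ and $1\le u_n(0)\to1$. If $\tau>1$, Taylor's formula and $f(x_n)\ge0$ give $h\|\nabla f(x_n)\|\le\mu_n+Lh^\tau$. Therefore $h\|\nabla f(y_n)\|\le3\mu_n$, and $\nabla u_n(0)$ is bounded. By Lemma \ref{lem:holder}(b), we may assume that $u_n\to u$ locally uniformly, where $u\in\F(\tau,1)$ and $u(0)=1$.

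\emph{Step 2: choice of the rule.} Choose $I'\in(0,I)$ and $J'\in(0,J)$ with $(1+\epsilon)I'J'>(1+\epsilon/2)IJ$. Take $l,\beta,\Lambda_0,\Lambda_1,z_t$ from Lemma \ref{lem:score}, and $R$ from Lemma \ref{lem:sep}. Put $K_0=1+\sup_{[-8R,8R]^d}|u|$. Fix $k\ge3$ so large that Lemma \ref{lem:sep} applies, Lemma \ref{lem:holder}(c) applies with $D=1$, $k>K_0+(2\sigma)^q$, and
\begin{equation}\label{eq:k}
(1+\epsilon)(1-2/k)\big(I'J'-3(8R)^d/k\big)\ge(1+\epsilon/2)IJ .
\end{equation}
Choose $s=2^{-a}$ with $4Rh\le ks<8Rh$, and let $\omega$ be the pattern rule $(a,b,k,l)$. Then $\pi_\omega\ge c(\log n)^{-6}$.

For large $n$ there is a window $U_n$ that contains $y_n+h[-R,R]^d$. The cube $V=(U_n-y_n)/h$ is as in Lemma \ref{lem:sep}, and $|f|\le K_0r$ on $U_n$. The number of pairs $(j,Q)$, and the number of pairs $(j,U)$, is at most $ps^{-d}=e^{(1+o(1))\ell_n}$.

Put $m=(1-2/k)n\nu s^d$. By \eqref{eq:h}, $mr^\kappa\ge c\ell_n$, and so $m/\log n\to\infty$. By the binomial Chernoff bound and a union bound, wpa1 every cell contains at least $m$ of the first $n_\omega$ design points. In Steps 3--5, I condition on design points with this property. All bounds are uniform over such designs. For fixed $j$, the statistics of different cells are then independent.

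\emph{Step 3: admissible pairs.} Apply Lemma \ref{lem:clip} with $\lambda=r^{\kappa-1}$. For each cell $Q\subset U_n$,
\[
P\{|S_{j_n,Q}(\xi^*)|>k\}\le2\exp\{-mr^\kappa(k-K_0-(2\sigma)^q)\}\to0 .
\]
So $(j_n,U_n)$ is admissible wpa1.

Next, suppose that $|f_j|>Kr$ throughout a cell $Q$. By continuity, $f_j$ has constant sign there. For a large constant $K$ and large $n$, the same lemma gives
\[
P\{|S_{j,Q}(\xi^*)|\le k\}\le\exp\{-mr^\kappa(K-k-(2\sigma)^q)\}\le e^{-2\ell_n}.
\]
Thus, wpa1, every cell of every admissible pair contains a point where $|f_j|\le Kr$. On a window, $f_j$ is within $CLh^\tau\le Cr$ of an affine function. By Lemma \ref{lem:holder}(c), there is a constant $K_1$ such that, wpa1, all admissible pairs belong to the nonrandom set
\[
\mathcal B=\{(j,U):|f_j|\le K_1r\text{ on }U\}.
\]

\emph{Step 4: few patterns occur.} Put $\tilde S_{j,Q}(t)=S_{j,Q}(\xi_t)-z_t/r^\kappa$. The centering does not depend on $j$ or $Q$. By \eqref{eq:s1} and \eqref{eq:s3}, there is a constant $K_2$ such that, for every cell of a pair in $\mathcal B$ and every $t\in T_k$,
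\[
P\{|\tilde S_{j,Q}(t)|>K_2\}\le2\exp\{-mr^\kappa(K_2-C)\}\le2e^{-2\ell_n}.
\]
So wpa1 each of the $k^d|T_k|$ coordinates of a pattern takes at most $2kK_2+2$ values. Consequently, $|\cN_\omega|\le C$ wpa1.

\emph{Step 5: the pattern of the violation has no false match.} Identify the cells of any window with the subcubes $Q$ of $V$ according to their position. Let $\mathcal A$ be the event that, for the pair $(j_n,U_n)$,
\[
\tilde S_{j_n,Q}(t)\ge\inf_Q\beta tu-\Lambda_1|t|^q-1/k\qquad\text{for all }Q\text{ and all }t\in T_k .
\]
These finitely many statistics have variance $O(1/(mr^\kappa))=o(1)$ by \eqref{eq:s3}. So \eqref{eq:s2} and $u_n\to u$ give $P(\mathcal A)\to1$.

Call $(j,U)\in\mathcal B$ \emph{false} if $U$ has no cell on which $f_j\ge r/k$. For such a pair, write $U=x+hV$ up to boundaries, and put $g(z)=f_j(x+hz)/r$. This function satisfies the conditions of Lemma \ref{lem:sep}. Let $t_Q$ attain the maximum that defines $D_Q$. If $\mathcal A$ occurs and $(j,U)$ has the same pattern as $(j_n,U_n)$, then the statistics of $(j,U)$ satisfy
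\begin{equation}\label{eq:match}
\tilde S_{j,Q}(t_Q)\ge\inf_Q\beta t_Qu-\Lambda_1|t_Q|^q-2/k\qquad\text{for all }Q .
\end{equation}
The thresholds in \eqref{eq:match} are nonrandom. For large $n$, the $o(1)$ term in \eqref{eq:s1} is below $1/k$, uniformly over $|v|\le K_1$ and $t\in T_k$. By Chernoff's bound, the inequality for one cell has probability at most $\exp\{-mr^\kappa(D_Q-3/k)_+\}$.

Now $m=(1-2/k)n\nu h^d|Q|$, where $|Q|$ is the volume of a subcube of $V$, and $|V|\le(8R)^d$. By independence of the cells and Lemma \ref{lem:sep}, the probability of \eqref{eq:match} is at most
\[
\exp\big\{-(1-2/k)\,n\nu h^dr^\kappa\big(I'J'-3(8R)^d/k\big)\big\}\le e^{-(1+\epsilon/2)\ell_n}.
\]
The last inequality uses $r\ge Lh^\tau$, \eqref{eq:h} and \eqref{eq:k}. There are at most $e^{(1+o(1))\ell_n}$ false pairs. Hence, wpa1, none of them has the pattern of $(j_n,U_n)$.

\emph{Step 6: confirmation.} By Steps 3 and 5, wpa1 the pattern of $(j_n,U_n)$ occurs, and the pair selected for it lies in $\mathcal B$ and is not false. So $\cN_\omega$ contains a correct candidate $(j,(r/k)1_Q)$. By Step 4, $|\cN_\omega|\le C$. For this candidate,
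\[
(n-n_\omega)E\Big[\Big(\frac{w(X)}{8\bar\sigma}\Big)^\kappa\Big]\ge\frac nk\,\nu s^d\Big(\frac{r}{8k\bar\sigma}\Big)^\kappa\ge\frac{c\ell_n}{\bar\sigma^\kappa}.
\]
Lemma \ref{lem:confirm}(b) bounds the acceptance probability by $o(1)+C(\log n)^7\exp(-c\ell_n/\bar\sigma^\kappa)$. Since $\ell_n\ge c\log n$, this tends to zero by Assumption \ref{a:growth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The argument averages likelihood ratios over disjoint locations, as in Lepski and Tsybakov (2000) and D\"umbgen and Spokoiny (2001). Here the null regression function need not vanish, and the noise law may vary with $x$.

Choose $I''>I$ and $J''>J$ with $(1-\epsilon)I''J''\le(1-\epsilon/2)IJ$. By Lemma \ref{lem:J}, there is a feasible pair $(u,g)$ with compact support and $\int|u-g|^\kappa\le J''$.

For a large constant $R$, any sum of translates of $u$ and $g$ with distinct centers in $R\mathbb Z^d$ belongs to $\F(\tau,1)$. To see this, take two points. If they lie in the supports of different translates, they are far apart, and the H\"older inequality holds because $\nabla^{[\tau]}u$ and $\nabla^{[\tau]}g$ are bounded. Otherwise only one translate is involved. Take $R$ so large that both supports also lie in $(-R/2,R/2)^d$.

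Put $\rho=(1-\epsilon)\rho_n^*$ and $h=(\rho/L)^{1/\tau}\to0$. Choose $N\asymp h^{-d}$ disjoint cubes $U_i\subset[1/3,2/3]^d$ of side $Rh$, with centers $x_i\in Rh\mathbb Z^d$. Then $\log(pN)=(1+o(1))\ell_n$. Let $X$ have a density that equals $\nu$ on $[1/3,2/3]^d$ and is constant on the rest of $[0,1]^d$. Put
\[
f^0(x)=\rho\sum_ig\Big(\frac{x-x_i}h\Big),\qquad \mu(x)=\rho\sum_i(u-g)\Big(\frac{x-x_i}h\Big).
\]
Under $P_0=P_{0,n}$, given $X=x$, let the variables $Y_j-f^0(x)$, $j\le p$, be independent with the law $R_0^{\mu(x)}$ of Lemma \ref{lem:pair}. Define $P_{ji}$ in the same way, except that $Y_j-f^0(x)$ has law $R_1^{\mu(x)}$ when $x\in U_i$. Then $P_0$ has the stated properties, and $P_{ji}\in\G(\rho)$.

Let $Z_{ji}$ be the likelihood ratio of the sample under $P_{ji}$ relative to $P_0$. Under $P_{ji}$, $\log Z_{ji}$ is a sum of $n$ iid terms. By Lemma \ref{lem:pair}, its mean is at most $n\nu I''J''\rho^\kappa h^d\le(1-\epsilon/2)\ell_n$, and its variance is $O(\ell_n)$. With $M=e^{(1-\epsilon/4)\ell_n}$, Chebyshev's inequality gives $\max_{j,i}P_{ji}\{Z_{ji}>M\}\to0$.

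Let $\bar Z=(pN)^{-1}\sum_{j,i}Z_{ji}1\{Z_{ji}\le M\}$. Under $P_0$ and given the design, the $Z_{ji}$ are independent with mean one. So $\bar Z$ has conditional mean at most one and conditional variance at most $M/(pN)$. It follows that
\[
\min_{j,i}E_{P_{ji}}[\varphi_n]\le E_{P_0}[\varphi_n\bar Z]+o(1)\le E_{P_0}[\varphi_n]+\sqrt{M/(pN)}+o(1).
\]
Since $M/(pN)\to0$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(i) The classes shrink as $\rho$ grows, so we may assume that $\rho_n\to0$. Put $\kappa_1=q_1/(q_1-1)$ and $\delta=\zeta/(\kappa\zeta+d)$. By hypothesis, $\delta(\kappa_1+d/\tau)<\delta(\kappa+d/\zeta)=1$. Hence there are rationals with
\[
\delta_3>\delta,\qquad\delta_1>\delta_3/\tau,\qquad\delta_2>(\kappa_1-1)\delta_3,\qquad d\delta_1+\delta_2+\delta_3<1 .
\]
Use the polynomial rule with these exponents, $D=\lceil\tau\rceil$, and $k=k_0$ from Lemma \ref{lem:holder}(c). Then $r=o(\rho_n)$ and $\lambda^{q_1}=o(\lambda r)$. For large $n$, on each cube $f_j$ is within $r/2$ of a polynomial $f^\circ$ of degree at most $D$ with rational coefficients. Also, wpa1, each subcube contains at least $m=cn^{1-d\delta_1}$ of the first $n_\omega$ design points.

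For a given $j$ and subcube, let $\bar\phi(t)$ be the average of $\lambda^{-1}\phi(\lambda(\varepsilon_{ij}+t))$. For $t\in\{\pm r/2,\pm2r\}$, Lemma \ref{lem:clip} with exponent $q_1$ gives, conditionally on such a design,
\[
P\{|\bar\phi(t)-t|>r/2\}\le2e^{-m\lambda r/4}.
\]
Since $m\lambda r$ grows like a power of $n$ and $\log p\le n^{o(1)}$, wpa1 $|\bar\phi(t)-t|\le r/2$ for these four values, all $j$ and all subcubes.

On this event, monotonicity of $\phi$ has two consequences. First, $f^\circ$ meets the constraints of the rule, so $\hat f$ exists. Second, $f_j-\hat f$ can be neither at least $2r$ nor at most $-2r$ throughout a subcube. Each subcube therefore contains a point where $|f^\circ-\hat f|\le5r/2$. By Lemma \ref{lem:holder}(c), $|f_j-\hat f|\le6r$ on the cube.

Thus every $(j,w_j)$ is correct, and $w_j\ge\min\{1,(f_j-12r)_+\}$. By Lemma \ref{lem:holder}(a), some $f_j$ is at least $\rho_n/2$ on a subset of $[0,1]^d$ of volume $c\rho_n^{d/\zeta}$. So the selected candidate has $n\int w^\kappa\ge cn\rho_n^{\kappa+d/\zeta}\to\infty$. The list has one element and the weight of the rule is fixed. Assumption \ref{a:design} and Lemma \ref{lem:confirm}(b) give the result.

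(ii) I use the rare-jump construction familiar from mean estimation; see Devroye, Lerasle, Lugosi and Oliveira (2016). Let $X$ be uniform, let the disturbances be independent $N(0,\sigma^2)$ variables, and let $f_j=0$ for $j\ge2$. Let $x_0$ be the center of the unit cube. If $\tau>2$, take $f_1(x)=\rho_n-c\|x-x_0\|^2$ with $c$ small. If $\tau\le2$, take a smooth bump at $x_0$ of height $\rho_n$ and width $C\rho_n^{1/\tau}$, with $C$ large. The resulting distribution belongs to $\G^{q_1}(\rho_n)$, and
\[
\int(f_1)_+^\kappa=O(\rho_n^{\kappa+d/\zeta})=o(1/n).
\]

Put $s=(\bar\sigma-\sigma)/2$ and $\eta(x)=(f_1(x)_+/s)^\kappa$. Modify the distribution as follows: given $X=x$, with probability $\eta(x)$, subtract $f_1(x)_+/\eta(x)$ from the first component of $Y$. Its regression function becomes $\min(f_1,0)$. The subtracted variable has conditional $L_q$ norm at most $s$, so the new disturbance has conditional $L_q$ norm at most $\sigma+2s=\bar\sigma$. The modified distribution therefore belongs to $\G_0$. The two samples differ with probability at most $n\int\eta\to0$, which proves the claim.
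\end{proof}

\end{document}
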